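# Local minimizers of the KKT reformulation in generalized bilevel programming and bilevel optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** By a theorem of Dempe and Dutta, a feasible point of a finite-dimensional bilevel program with a convex, regular lower level is a local minimizer if it is locally optimal for the KKT reformulation together with every lower level multiplier. We characterize the constraint cones in reflexive Banach spaces for which this holds for all smooth, convex lower level data satisfying Robinson's constraint qualification. For $1<p<\infty$, the order cone of $L^p$ over a $\sigma$-finite measure qualifies if and only if the measure is purely atomic, the order cone of $W_0^{1,p}(\Omega)$, $\Omega\subseteq\mathbb R^d$, if and only if $p>d$, and the semidefinite cone of the Schatten class $S_p$ if and only if $p>2$. For every cone violating the criterion, there is a counterexample with a scalar upper level variable and unique multipliers. Finally, we study bilevel optimal control problems with a strongly convex linear-quadratic lower level, positively linearly independent control constraints, and an upper level control which acts on the upper level state. Here, testing all multipliers is conclusive for every objective exactly when testing a single one is, and we determine when this is the case.

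**Keywords** Bilevel Programming · Programming in Banach Spaces · KKT Reformulation · Lagrange Multipliers · Bilevel Optimal Control

**Mathematics Subject Classification (2020)** 46N10 · 49K40 · 90C33 · 90C48

## 1 Introduction

A bilevel program with a convex lower level is usually treated by replacing the lower level with its KKT conditions. The multiplier then becomes a variable, and this may create local minimizers. In finite dimensions, Dempe and Dutta [5] showed how to recognize the genuine ones: under Slater's condition, a point is locally optimal for the bilevel program if it is locally optimal for the reformulation together with *every* multiplier. Benko and Mehlitz [2] studied this issue for general implicit variables in Euclidean spaces, using inner semicompactness and inner semicontinuity.

Mehlitz and Wachsmuth [10] developed the KKT approach for arbitrary closed, convex cones in reflexive Banach spaces. They point out that the proof from [5] depends on upper semicontinuity of the multiplier mapping, and they refer to [3, Lemma 4.44 and Proposition 4.47] for sufficient conditions. The subject is taken up again in the thesis [9] which, as far as we recall, contains sufficient conditions and an infinite-dimensional counterexample. We claim no novelty for the bare fact that the theorem can fail. Our question is: *for which cones is it true under the standing assumptions of* [10] *alone?* To the best of our knowledge, this has not been considered. The answer includes infinite-dimensional cones for which the multiplier sets can be infinite-dimensional as well.

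Section 2 collects notation and two tools. In Section 3, we prove that the theorem holds for a cone if and only if certain affine sections of its polar are compact. In Section 4, we decide this property in Lebesgue, Sobolev, and Schatten spaces, and obtain the thresholds stated in the abstract. The negative results for function spaces use oscillation and perforation. The latter device is due to Cioranescu and Murat [4], and related constructions were used to compute limiting normal cones in [7, 11]. Section 5 concerns the bilevel optimal control problem of [10], with the full row rank of the lower level constraint matrix relaxed to positive linear independence. For a positive definite control weight and a nonzero upper level input matrix, we characterize the feasible points at which the KKT reformulation is reliable.

## 2 Notation and preliminary results

All spaces are real. We write $\mathbb L[Y,Z]$ for the bounded linear operators, $\rightharpoonup$ for weak convergence, and $\operatorname{lin}$ for the linear hull. Compactness and local optimality refer to the norm topology. Throughout, $Z$ is a reflexive Banach space, $K\subseteq Z$ is a nonempty, closed, convex cone, and
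$$K^\circ:=\{\lambda\in Z^*\mid \forall z\in K:\ \langle z,\lambda\rangle\le0\}.$$
The annihilator of a set $V$ is denoted by $V^\perp$. We use the duality formula
$$\operatorname{dist}(w,K^\circ)=\max\{\langle z,w\rangle\mid z\in K,\ \|z\|\le1\}.\tag{1}$$
An operator $A$ on $Z^*$ is *bounded below on* $K^\circ$ if there is $c>0$ with $\|A\mu\|\ge c\|\mu\|$ for all $\mu\in K^\circ$. The following dual description of regularity is standard.

**Lemma 2.1** *Let $Y$ be reflexive and $B\in\mathbb L[Y,Z]$. Then $B[Y]-K=Z$ holds if and only if $B^*$ is bounded below on $K^\circ$.*

*Proof* Let $B[Y]-K=Z$. By the open mapping theorem [13, Theorem 2.1], there is $C>0$ such that every $z$ equals $By-k$ with $k\in K$ and $\|y\|\le C\|z\|$. For $\mu\in K^\circ$, this gives $\langle z,\mu\rangle\ge-C\|z\|\|B^*\mu\|$. Hence $\|\mu\|\le C\|B^*\mu\|$.

Conversely, let $B^*$ be bounded below with constant $c$. The set $S:=\{By-k\mid\|y\|\le1,\ k\in K\}$ is closed and convex. Separating a point $z\notin S$ from $S$ yields $\mu\in K^\circ$ with $\langle z,\mu\rangle<-\|B^*\mu\|\le-c\|\mu\|$. Thus $\|z\|>c$, so $S$ contains a ball around the origin. □

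The next lemma follows from the Bessaga–Pełczyński selection principle [1, Proposition 1.5.4], which provides a basic subsequence.

**Lemma 2.2** *Let $w_n\rightharpoonup0$ in a Banach space and $\inf_n\|w_n\|>0$. After passing to a subsequence, there is $\kappa>0$ such that all finite linear combinations satisfy*
$$\max_n|a_n|\le\kappa\Big\|\sum\nolimits_n a_nw_n\Big\|.\tag{2}$$

## 3 The KKT reformulation in Banach spaces

### 3.1 Formulation of the problem

We consider
$$F(x,y)\to\min_{x,y},\qquad G(x)\in K_u,\qquad y\in\Psi(x),\tag{3}$$
where $\Psi(x)$ is the solution set of
$$f(x,y)\to\min_y,\qquad g(x,y)\in K.\tag{4}$$
The data are called *admissible* if they satisfy the standing assumptions of [10, Section 4]:

1. The spaces $X,Y,W$ are reflexive, and $K_u\subseteq W$ is a nonempty, closed, convex cone.
2. The mappings $F\colon X\times Y\to\mathbb R$ and $G\colon X\to W$ are of class $C^1$, while $f\colon X\times Y\to\mathbb R$ and $g\colon X\times Y\to Z$ are of class $C^2$.
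3. For each $x$, $f(x,\cdot)$ is convex and $g(x,\cdot)$ is $-K$-convex.
4. Whenever $g(x,y)\in K$, the Kurcyusz–Robinson–Zowe constraint qualification (KRZCQ) holds:
$$g_y'(x,y)[Y]-K-\operatorname{lin}(g(x,y))=Z.$$

For $g(x,y)\in K$, we put
$$\Lambda(x,y):=\{\lambda\in K^\circ\mid f_y'(x,y)+g_y'(x,y)^*\lambda=0,\ \langle g(x,y),\lambda\rangle=0\},$$
and $\Lambda(x,y):=\emptyset$ otherwise. Then $y\in\Psi(x)$ is equivalent to $\Lambda(x,y)\ne\emptyset$. The KKT reformulation of (3) reads
$$F(x,y)\to\min_{x,y,\lambda},\qquad G(x)\in K_u,\qquad\lambda\in\Lambda(x,y).\tag{5}$$
A local minimizer of (3), together with any of its multipliers, is a local minimizer of (5). We are interested in the converse.

**Definition 3.1** A feasible point $(\hat x,\hat y)$ of (3) is *spurious* if it is not a local minimizer of (3), although $(\hat x,\hat y,\lambda)$ is a local minimizer of (5) for every $\lambda\in\Lambda(\hat x,\hat y)$.

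### 3.2 Cones with compact dual sections

**Definition 3.2** The cone $K$ has *compact dual sections* if $K^\circ\cap(\lambda+V^\perp)$ is compact for every $\lambda\in Z^*$ and every closed subspace $V\subseteq Z$ with $V-K=Z$.

By Lemma 2.1, applied to the embedding of $V$, these sections are always bounded and hence weakly compact. The second condition below is an intrinsic test for norm compactness.

**Lemma 3.1** *The following statements are equivalent.*

1. *The cone $K$ has compact dual sections.*
2. *If $\lambda_n\in K^\circ$, $\lambda_n\rightharpoonup\lambda$, and $\inf_n\|\lambda_n-\lambda\|>0$, then $\operatorname{lin}\{\lambda_n-\lambda\mid n\in\mathbb N\}$ contains unit vectors arbitrarily close to $K^\circ$.*
3. *If a bounded linear operator $A$ from $Z^*$ to a Banach space is bounded below on $K^\circ$, then every sequence $\lambda_n\in K^\circ$ for which $A\lambda_n$ converges has a convergent subsequence.*

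*Proof* $1\Rightarrow2$. Suppose that the closed linear hull $E$ of the vectors $\lambda_n-\lambda$ satisfies $\operatorname{dist}(e,K^\circ)\ge c\|e\|$ for all $e\in E$ and some $c>0$. Then $\|\mu\|\le(1+1/c)\|\mu-e\|$ holds for $\mu\in K^\circ$ and $e\in E$. For $V:=E^\perp$, we have $\|\mu|_V\|=\operatorname{dist}(\mu,E)$, so Lemma 2.1 yields $V-K=Z$. The section $K^\circ\cap(\lambda+E)$ contains all $\lambda_n$ and is therefore not compact.

$2\Rightarrow3$. Let $c$ be the lower bound of $A$. The sequence is bounded, so we may assume $\lambda_n\rightharpoonup\lambda$. Then $w_n:=\lambda_n-\lambda$ satisfies $Aw_n\to0$. If $w_n\not\to0$, we pass to a subsequence with $\inf_n\|w_n\|>0$, (2), and $\kappa\sum_n\|Aw_n\|\le c/2$. Every unit vector $e\in\operatorname{lin}\{w_n\}$ then satisfies $\|Ae\|\le c/2$. For $\mu\in K^\circ$ and $\eta:=\|e-\mu\|$, we obtain
$$c(1-\eta)\le\|A\mu\|\le c/2+\|A\|\eta.$$
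Hence $\eta\ge c/(2c+2\|A\|)$, which contradicts statement 2.

$3\Rightarrow1$. Apply statement 3 to $A\mu:=\mu|_V$. □

### 3.3 Characterization of the absence of spurious points

We first construct spurious points.

**Proposition 3.1** *Suppose that $K$ does not have compact dual sections. Then there are admissible data with $X=\mathbb R$, $F(x,y)=x$, no upper level constraint, $f\in C^\infty$, and $g(x,y)=By$ for some $B\in\mathbb L[Y,Z]$, such that every feasible point has exactly one multiplier and $(0,0)$ is spurious. If $Z$ is separable, (4) can be made uniquely solvable for all $x$. If $Z$ is a Hilbert space, (4) can be chosen as a strongly convex quadratic program.*

*Proof* Take a noncompact section. Being weakly compact, it contains a sequence $\lambda_n\rightharpoonup\hat\lambda$ such that $w_n:=\lambda_n-\hat\lambda$ satisfies $\varepsilon:=\inf_n\|w_n\|>0$. Let $E$ be the closed linear hull of the $w_n$, and put $V:=E^\perp$. This space contains the subspace defining the section, so $V-K=Z$.

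Since $E$ is separable, there are unit vectors $z_j\in Z$, $j\geq 1$, which separate its points. We set
$$Y:=V\times\ell^2,\qquad B(v,a):=v+\sum\nolimits_j2^{-j}a_jz_j.$$
Then $B[Y]-K=Z$, so KRZCQ holds everywhere. The operator
$$B^*\mu=\big(\mu|_V,(2^{-j}\langle z_j,\mu\rangle)_j\big)$$
is injective, and $B^*w_n\to0$. Passing to a subsequence, we may assume (2) and $\|B^*w_n\|\le2^{-n}$.

Choose a smooth function $\chi\colon[0,1]\to[0,1]$ which equals $0$ near $0$ and $1$ near $1$. Define $\lambda(0):=\hat\lambda$, $\lambda(x):=\lambda_1$ for $|x|\ge1$, and
$$\lambda(x):=\lambda_{n+1}+\chi\big(n(n+1)|x|-n\big)(\lambda_n-\lambda_{n+1})\qquad\text{for }\tfrac1{n+1}\le|x|\le\tfrac1n.$$
We have $\lambda(x)\in K^\circ$, and (2) implies
$$\|\lambda(x)-\hat\lambda\|\ge1/(2\kappa)\qquad\text{for all }x\ne0.\tag{6}$$
Put $\pi(x):=B^*\lambda(x)$. On the $n$th pair of intervals, the $j$th derivative of $\pi-\pi(0)$ is $O(n^{2j}2^{-n})$. Consequently, $\pi\in C^\infty(\mathbb R,Y^*)$.

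Let $L$ be any bounded linear operator from $Y$ to a Hilbert space, and put
$$f(x,y):=\tfrac12\|Ly\|^2-\langle y,\pi(x)\rangle=\tfrac12\|Ly\|^2-\langle By,\lambda(x)\rangle.$$
For $By\in K$, both terms on the right are nonnegative. Thus $0\in\Psi(x)$, and every $y\in\Psi(x)$ satisfies $Ly=0$. The multiplier equation becomes $B^*\lambda=\pi(x)$, and its only solution is $\lambda(x)$.

By (6), all feasible points of (5) near $(0,0,\hat\lambda)$ have $x=0$, so this point is a local minimizer of (5). Since $(x,0)$ is feasible for (3) for every $x$, the point $(0,0)$ is spurious.

In general, we take $L=0$. If $Z$ is separable, so is $Y$, and $L$ can be chosen injective. If $Z$ is a Hilbert space, we take the identity of $Y$. □

**Theorem 3.1** *For a nonempty, closed, convex cone $K$ in a reflexive Banach space, the following statements are equivalent.*

1. *The cone $K$ has compact dual sections.*
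2. *For all admissible data, if $(x_n,y_n)\to(\hat x,\hat y)$ and $\lambda_n\in\Lambda(x_n,y_n)$, then a subsequence of $(\lambda_n)$ converges in norm to an element of $\Lambda(\hat x,\hat y)$.*
3. *No problem (3) with admissible data has a spurious point.*

*Proof* $1\Rightarrow2$. Since $K$ is closed, $g(\hat x,\hat y)\in K$. Define
$$A\mu:=\big(g_y'(\hat x,\hat y)^*\mu,\ \langle g(\hat x,\hat y),\mu\rangle\big),$$
and define $A_n$ in the same way at $(x_n,y_n)$. Then $A_n\to A$ in operator norm. By KRZCQ and Lemma 2.1, $A$ is bounded below on $K^\circ$. The same holds for $A_n$, uniformly for large $n$. Since $A_n\lambda_n=(-f_y'(x_n,y_n),0)$, the sequence $(\lambda_n)$ is bounded, and
$$A\lambda_n\to(-f_y'(\hat x,\hat y),0).\tag{7}$$
Lemma 3.1 provides a convergent subsequence. By (7), its limit belongs to $\Lambda(\hat x,\hat y)$.

$2\Rightarrow3$. This is the argument of [5]. If the feasible point $(\hat x,\hat y)$ is not a local minimizer, it is the limit of feasible points with smaller objective value. A subsequence of associated multipliers converges to some $\lambda\in\Lambda(\hat x,\hat y)$, and $(\hat x,\hat y,\lambda)$ is not a local minimizer of (5).

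$3\Rightarrow1$. This follows from Proposition 3.1. □

**Remark 3.1** For any cone, (7) shows that weak accumulation points of $(\lambda_n)$ are multipliers. Hence, there are no spurious points if local optimality in (5) is understood with respect to the weak topology for $\lambda$.

**Remark 3.2** The surjectivity condition which yields strong stationarity in [10, Example 4.2] does not exclude spurious points. Let $Z$ be a Hilbert space and $K$ a cone without compact dual sections. With $Y,B,\hat\lambda,\lambda_n,\varepsilon$ as in the proof of Proposition 3.1, put $X:=Y\times Z$ and
$$f(x,y):=\tfrac12\|y\|^2-\langle y,x_1\rangle,\quad g(x,y):=By+x_2,\quad F(x,y):=-\operatorname{dist}(x_1-y,S)^2,$$
where $S:=\{B^*\lambda\mid\|\lambda-\hat\lambda\|\le\varepsilon/2\}$ is closed and convex. The derivative of $(f_y',g)$ is surjective, and multipliers are unique. On the feasible set of (5), we have $x_1-y=B^*\lambda$, so $F$ vanishes whenever $\lambda$ is close to $\hat\lambda$. However, $F$ is negative at the feasible points $((B^*\lambda_n,0),0)$, which converge to $((B^*\hat\lambda,0),0)$.

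## 4 Cones in Lebesgue, Sobolev, and Schatten spaces

In this section, $1<p<\infty$ and $1/p+1/q=1$. We start with one sufficient condition and one obstruction.

**Lemma 4.1** *Assume that $\limsup_n\langle z_n,\lambda_n\rangle\le\langle z,\lambda\rangle$ whenever $z_n\rightharpoonup z$ in $K$ and $\lambda_n\rightharpoonup\lambda$ in $K^\circ$. Then $K$ has compact dual sections.*

*Proof* Let $(\lambda_n)$ be as in statement 2 of Lemma 3.1, and let $z_n$ attain the maximum in (1) for $w=\lambda_n-\lambda$. Along a subsequence, $(z_n)$ converges weakly. The assumption then gives $\operatorname{dist}(\lambda_n-\lambda,K^\circ)\to0$, and it remains to normalize. □

The assumption of Lemma 4.1 holds for finite-dimensional cones and for subspaces, and it is preserved under finite products. Positive results obtained from it therefore allow additional equality constraints and finite-dimensional conic constraints.

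**Lemma 4.2** *Let $\lambda_n\in K^\circ$, $\lambda_n\rightharpoonup\lambda$, and $\inf_n\|\lambda_n-\lambda\|>0$. Suppose that for every $z\in Z$ there is $k\in K$ with $\langle z+k,\lambda_n-\lambda\rangle=0$ for all $n$. Then $K$ does not have compact dual sections.*

*Proof* The space $V:=\{\lambda_n-\lambda\mid n\in\mathbb N\}^\perp$ satisfies $V-K=Z$, and $K^\circ\cap(\lambda+V^\perp)$ contains all $\lambda_n$. □

**Theorem 4.1** *Let $\mathfrak m$ be a $\sigma$-finite measure. The cone $K$ of nonpositive functions in $L^p(\mathfrak m)$ has compact dual sections if and only if $\mathfrak m$ is purely atomic.*

*Proof* If $\mathfrak m$ is purely atomic, weak convergence implies convergence almost everywhere. Fatou's lemma, applied to $-z_n\lambda_n\ge0$, verifies the assumption of Lemma 4.1.

Otherwise, there is a set $\Gamma$ of finite positive measure which contains no atom. Let $\varrho_n$ be independent symmetric signs on $\Gamma$ with respect to the normalized measure, extended by zero. Then $\lambda_n:=1_\Gamma+\varrho_n$ is nonnegative and converges weakly to $1_\Gamma$, while $\|\varrho_n\|_q$ is a positive constant. Each $e\in\operatorname{lin}\{\varrho_n\}$ is symmetrically distributed, so
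$$\operatorname{dist}(e,K^\circ)=\|\min(e,0)\|_q=2^{-1/q}\|e\|_q.$$
Thus, statement 2 of Lemma 3.1 fails. □

The positive part is not a reduction to finite dimensions. For $By:=(y,y)\in\ell^p\times\ell^p$, KRZCQ holds everywhere, and the multiplier sets at $y=0$ are copies of order intervals of $\ell^q$.

**Theorem 4.2** *Let $\Omega\subseteq\mathbb R^d$ be open and nonempty. The cone $K$ of nonpositive functions in $W_0^{1,p}(\Omega)$ has compact dual sections if and only if $p>d$.*

*Proof* Let $p>d$. Suppose that $z_n\rightharpoonup z$ are nonnegative functions and $\lambda_n\rightharpoonup\lambda$ are nonnegative functionals. By Morrey's embedding, $z_n\to z$ uniformly on compact sets. For $\psi\in C_c^\infty(\Omega)$ and $\varepsilon>0$, the function $\varphi:=\min(\psi^+,(z-\varepsilon)^+)$ therefore satisfies $\varphi\le z_n$ for large $n$. Hence
$$\liminf\nolimits_n\langle z_n,\lambda_n\rangle\ge\langle\varphi,\lambda\rangle.$$
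We let $\varepsilon\to0$ and then $\psi\to z$ in $W_0^{1,p}(\Omega)$. By continuity of the lattice operations, the right-hand side tends to $\langle z,\lambda\rangle$. Thus, Lemma 4.1 applies.

Now let $p\le d$, so that $d\ge2$. After a translation and a scaling, we may assume $[0,1]^d\subseteq\Omega$. For $n\ge1$, put $h:=2^{-n}$ and $N:=h^{1-d}$. We divide the layer $S_n:=(0,1)^{d-1}\times(h,2h)$ into $N$ cubes of side length $h$. With $\omega$ denoting the area of the unit sphere, define
$$I_n(\rho):=\int_\rho^{h/2}(\omega s^{d-1})^{1-q}\,\mathrm ds.$$
Since $(d-1)(q-1)\ge1$, this integral diverges as $\rho\downarrow0$. We can therefore choose $\rho_n\in(0,h/2)$ with $I_n(\rho_n)=N^{q-1}$.

Let $\langle z,\lambda_n\rangle$ be the mean value of $z$ over the $N$ spheres of radius $\rho_n$ around the centers of the cubes. Define $\sigma_n$ in the same way with radius $h/2$, and let $\langle z,\lambda\rangle$ be the integral of $z$ over $(0,1)^{d-1}\times\{0\}$. By the trace theorem, these functionals belong to $K^\circ$.

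In polar coordinates around one center, the difference of the two spherical means is the integral of $-\partial_sz/(\omega s^{d-1})$ over the annulus. Hölder's inequality yields
$$|\langle z,\lambda_n-\sigma_n\rangle|\le N^{-1}I_n(\rho_n)^{1/q}N^{1/q}\|\nabla z\|_{L^p(S_n)}=\|\nabla z\|_{L^p(S_n)}.$$
Next, extend each cube downwards to a box $Q$ of height $2h$. By the trace theorem, Poincaré's inequality, and scaling, the means of $z$ over the larger sphere and over the bottom face of $Q$ differ by at most $Ch^{1-d/p}\|\nabla z\|_{L^p(Q)}$. Averaging over the boxes gives
$$|\langle z,\sigma_n-\lambda\rangle|\le CN^{-1/p}h^{1-d/p}\|\nabla z\|_p=C\,2^{-n/q}\|\nabla z\|_p.$$
The layers are disjoint. Consequently, the numbers $b_n:=\langle z,\lambda_n-\lambda\rangle$ form a sequence $b\in\ell^p$ for every $z$. In particular, $\lambda_n\rightharpoonup\lambda$.

Define $v_n:=I_n(\max(s,\rho_n))/I_n(\rho_n)$ on the ball inscribed in each cube of $S_n$, where $s$ is the distance to its center, and $v_n:=0$ elsewhere. Then $0\le v_n\le1$, and
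$$\|\nabla v_n\|_p^p=NI_n(\rho_n)^{1-p}=1,\qquad\langle v_j,\lambda_n-\lambda\rangle=\delta_{jn}.$$
This shows $\inf_n\|\lambda_n-\lambda\|>0$. Since the $v_n$ vanish outside disjoint layers, $\sum_nb_nv_n$ converges in $W_0^{1,p}(\Omega)$ and is bounded in modulus by $\|b\|_\infty$.

Take a nonnegative $\chi\in C_c^\infty(\Omega)$ which equals $1$ on $[0,1]^d$. We have $\langle\chi,\lambda_n-\lambda\rangle=0$, so
$$k:=-\sum\nolimits_nb_nv_n-\|b\|_\infty\chi\in K$$
satisfies $\langle z+k,\lambda_n-\lambda\rangle=0$ for all $n$. Lemma 4.2 completes the proof. □

For the next result, we identify the dual of the symmetric part of the Schatten class $S_p$ with the symmetric part of $S_q$ by means of the trace. The polar of the negative semidefinite cone is then the positive semidefinite cone.

**Theorem 4.3** *Let $Z$ be the space of symmetric operators on $\ell^2$ which belong to $S_p$. The cone $K\subseteq Z$ of negative semidefinite operators has compact dual sections if and only if $p>2$.*

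*Proof* Let $p\le2$, and let $e_0,e_1,\dots$ be the unit vectors. We set
$$\lambda:=e_0\otimes e_0,\qquad\lambda_n:=(e_0+e_n)\otimes(e_0+e_n)\quad(n\ge1).$$
Then $\|\lambda_n-\lambda\|$ is a positive constant. Every $z\in Z$ is a Hilbert–Schmidt operator, so $b_n:=\langle z,\lambda_n-\lambda\rangle=2z_{0n}+z_{nn}$ is square summable. In particular, $\lambda_n\rightharpoonup\lambda$. Choose $u_0>0$ with $u_0^2\ge\|b\|_\infty$, and put $u_n:=(u_0^2+b_n)^{1/2}-u_0$. Since $|u_n|\le|b_n|/u_0$, we have $u\in\ell^2$. The operator $k:=-u\otimes u\in K$ satisfies
$$\langle k,\lambda_n-\lambda\rangle=-2u_0u_n-u_n^2=-b_n.$$
Thus, Lemma 4.2 applies.

Now let $p>2$, so that $q<2$, and write $\|\cdot\|$ for the norm of $S_q$. We need the inequalities
$$\|PAQ\|^2\le\|PAP\|\,\|QAQ\|,\qquad\Big\|\sum\nolimits_nA_nQ_n\Big\|^q\le\sum\nolimits_n\|A_nQ_n\|^q.\tag{8}$$
In the first one, $A$ is positive semidefinite and $P,Q$ are orthogonal projections. It is Hölder's inequality for $(PA^{1/2})(A^{1/2}Q)$. In the second one, the $Q_n$ are mutually orthogonal projections. It follows by applying the subadditivity of $A\mapsto\operatorname{tr}A^{q/2}$ on positive semidefinite operators [8] to $\sum_nA_nQ_nA_n^\top$.

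We verify statement 2 of Lemma 3.1. Put $w_n:=\lambda_n-\lambda$ and $C:=\sup_n\|\lambda_n\|$. By induction, we choose a subsequence and integers $j_0<j_1<\cdots$ such that the projections $P_n$ onto the first $j_n$ coordinates satisfy
$$\|\lambda-P_{n-1}\lambda P_{n-1}\|\le2^{-n},\quad\|P_{n-1}w_nP_{n-1}\|\le2^{-n},\quad\|w_n-P_nw_nP_n\|\le2^{-n}.\tag{9}$$
Define
$$Q_n:=P_n-P_{n-1},\qquad d_n:=Q_n\lambda_nQ_n\in K^\circ,\qquad c_n:=P_{n-1}\lambda_nQ_n.$$
From (9) and (8), we obtain
$$\|w_n-d_n-c_n-c_n^\top\|\le3\cdot2^{-n},\qquad\|c_n\|^2\le C\|d_n\|.$$
Since $\inf_n\|w_n\|>0$, there are $\gamma>0$ and $n_0$ with $\|d_n\|\ge\gamma$ for $n\ge n_0$.

Fix $m\ge n_0$, and let all sums run over $n=m+1,\dots,m+N$. The $d_n$ are distinct diagonal blocks, so $\|\sum d_n\|\ge\gamma N^{1/q}$. The $c_n$ are orthogonal in $S_2$, and $P_m$ has rank $j_m$. This gives
$$\Big\|P_m\sum c_n\Big\|\le j_m^{1/2}\Big\|\sum c_n\Big\|_{S_2}\le j_m^{1/2}CN^{1/2}.$$
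For $P:=P_{n-1}-P_m$, we have $c_n-P_mc_n=P\lambda_nQ_n$, and (9) yields $\|P\lambda_nP\|\le2^{-m}$. Using both inequalities in (8), we find
$$\Big\|\sum(c_n-P_mc_n)\Big\|\le(2^{-m}C)^{1/2}N^{1/q}.$$
Since $1/q>1/2$, it follows that
$$\limsup_{N\to\infty}\frac{\|\sum w_n-\sum d_n\|}{\|\sum d_n\|}\le\frac{2(2^{-m}C)^{1/2}}{\gamma}.$$
The right-hand side is arbitrarily small for large $m$. Hence, suitable normalized sums $\sum w_n$ are arbitrarily close to $K^\circ$. □

**Remark 4.1** An interior point $z_0$ of $K$ does not help. For $V:=\operatorname{lin}(z_0)$, we have $V-K=Z$, so the base $\{\mu\in K^\circ\mid\langle z_0,\mu\rangle=-1\}$ has to be compact. In particular, the second-order cone of an infinite-dimensional Hilbert space admits spurious points.

## 5 An application in bilevel optimal control

Theorem 4.1 shows that pointwise constraints in $L^2(0,T)$ can produce spurious points. We now determine when they do so in the problem from [10, Section 5]:
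$$\begin{gathered}F_0(x(T),y(T))+\int_0^TF_1(t,x,y,u,v)\,\mathrm dt\to\min_{x,u,y,v},\\ \dot x=C_xx+C_uu,\qquad x(0)=x_0,\qquad(y,v)\in\Psi(x,u),\end{gathered}\tag{10}$$
where $\Psi(x,u)$ is the solution set of
$$\begin{gathered}\tfrac12y(T)^\top R_0y(T)+\tfrac12\int_0^T\big[y^\top(R_yy+2Px)+v^\top R_vv\big]\,\mathrm dt\to\min_{y,v},\\ \dot y=A_xx+B_yy+A_uu+B_vv,\qquad y(0)=y_0,\qquad D_uu+D_vv\le\delta.\end{gathered}\tag{11}$$
The states $x,y$ are $W^{1,2}$-functions with values in $\mathbb R^n,\mathbb R^m$. The functions $u,v,\delta$ are square integrable with values in $\mathbb R^k,\mathbb R^l,\mathbb R^r$. We write $|\cdot|$ for Euclidean norms and Lebesgue measure, and $\|\cdot\|$ for the $L^2$-norm. Our standing assumptions are as follows.

1. The matrices $R_0,R_y$ are symmetric and positive semidefinite, and $R_v$ is symmetric and positive definite.
2. There is $\bar d\in\mathbb R^l$ with $D_v\bar d<0$ componentwise.
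3. We have $C_u\ne0$.

An objective is *admissible* if $F_0\in C^1$ and $F_1(t,z)$ is measurable in $t$ and continuously differentiable in $z=(x,y,u,v)$, with $F_1(\cdot,0)\in L^1$ and $|\nabla_zF_1(t,z)|\le c_1(t)+c|z|$ for some $c_1\in L^2$ and $c>0$.

The second assumption replaces the full row rank of $D_v$ required in [10]. It implies KRZCQ, because $D_vv\le z$ is solved by a multiple of $|z(\cdot)|\bar d$ for each $z\in L^2$. Thus, (11) has a unique solution for every $u$, characterized by the existence of $\vartheta\in W^{1,2}$ and $\lambda\in L^2$ with
$$\begin{gathered}\dot\vartheta=-B_y^\top\vartheta+Px+R_yy,\qquad\vartheta(T)=-R_0y(T),\\ D_v^\top\lambda=B_v^\top\vartheta-R_vv,\qquad0\le\lambda\perp s:=\delta-D_uu-D_vv\ge0.\end{gathered}\tag{12}$$
The functions $x,y,v,\vartheta,s$ are determined by $u$. Let $\Lambda(u)$ be the set of associated multipliers $\lambda$, and let $J(u)$ be the upper level objective value. Quantities belonging to a reference control $\hat u$ carry a hat.

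For $(a,b)\in\mathbb R^l\times\mathbb R^r$, let $\Pi(a,b)$ be the minimizer of $\frac12v^\top R_vv-a^\top v$ subject to $D_vv\le b$, and let $M(a,b)$ be its set of multipliers. The mapping $\Pi$ is single-valued, everywhere defined, and polyhedral, hence globally Lipschitz [6, Section 3D]. The mapping $M$ has a closed graph and nonempty convex values. By the second assumption,
$$|\mu|\le c\,|a-R_v\Pi(a,b)|\qquad\text{for all }\mu\in M(a,b).\tag{13}$$
With $a:=B_v^\top\vartheta$ and $b:=\delta-D_uu$, system (12) says that $v=\Pi(a,b)$ and that $\Lambda(u)$ consists of the measurable selections of $M(a(\cdot),b(\cdot))$. The facts on measurable multifunctions used below can be found in [12, Chapter 14].

**Lemma 5.1** *The mapping $u\mapsto(x,y,v,\vartheta)$ is Lipschitz continuous. Moreover, there is $C>0$ such that*
$$(\lambda(t)-\mu(t))^\top D_uw(t)\ge-C\|w\|^2\quad\text{almost everywhere}\tag{14}$$
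*for all $\hat u,w\in L^2$, $\mu\in\Lambda(\hat u)$, and $\lambda\in\Lambda(\hat u+w)$.*

*Proof* Let $u=\hat u+w$. Solving the linear differential equations gives
$$a-\hat a=-\mathcal H(v-\hat v)+\mathcal Nw$$
with bounded operators $\mathcal H,\mathcal N$. Here, $\mathcal H$ is the Hessian with respect to $v$ of the state-dependent part of the objective in (11), so it is positive semidefinite.

Put $\tilde v:=\Pi(\hat a,b)$. Then $\|\tilde v-\hat v\|\le C\|w\|$. Adding the variational inequalities for $v$ and $\tilde v$, we obtain
$$\langle R_v(v-\tilde v),v-\tilde v\rangle\le\langle a-\hat a,v-\tilde v\rangle\le\langle\mathcal Nw-\mathcal H(\tilde v-\hat v),v-\tilde v\rangle.$$
Hence $\|v-\hat v\|\le C\|w\|$, and the estimates for $x,y,\vartheta$ follow. In particular, $\|a-\hat a\|_\infty\le C\|w\|$.

By complementarity, $(\lambda-\mu)^\top(s-\hat s)\le0$ holds pointwise. Together with (12), this yields
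$$(\lambda-\mu)^\top D_uw\ge(v-\hat v)^\top R_v(v-\hat v)-(a-\hat a)^\top(v-\hat v)\ge-\tfrac14(a-\hat a)^\top R_v^{-1}(a-\hat a),$$
which proves (14). □

By Lemma 5.1, the local minimizers of (10) correspond to those of $J$, and the local minimizers of its KKT reformulation correspond to those of
$$J(u)\to\min_{u,\lambda},\qquad\lambda\in\Lambda(u).\tag{15}$$

**Theorem 5.1** *Under the standing assumptions of this section, the following statements are equivalent for each $\hat u\in L^2$.*

1. *The function $D_u^\top\lambda$ is the same for all $\lambda\in\Lambda(\hat u)$.*
2. *For all $\hat\lambda\in\Lambda(\hat u)$ and all sequences $u_i\to\hat u$, we have $\operatorname{dist}(\hat\lambda,\Lambda(u_i))\to0$.*
3. *For every admissible objective, if $(\hat u,\lambda)$ is a local minimizer of (15) for some $\lambda\in\Lambda(\hat u)$, then $\hat u$ is a local minimizer of $J$.*
4. *For every admissible objective, if $(\hat u,\lambda)$ is a local minimizer of (15) for all $\lambda\in\Lambda(\hat u)$, then $\hat u$ is a local minimizer of $J$.*

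*Proof* The implications $2\Rightarrow3\Rightarrow4$ are immediate. Write $\hat M(t):=M(\hat a(t),\hat b(t))$.

$1\Rightarrow2$. By a Castaing representation, $D_u^\top\hat M(t)$ is a singleton for almost every $t$. It suffices to prove the claim along a subsequence of any given sequence. We may thus assume that $u_i$ and $v_i$ converge almost everywhere and have a common majorant in $L^2$. Moreover, $a_i\to\hat a$ uniformly.

Fix a time $t$ with these properties and omit it from the notation. Take $\mu^\circ$ in the relative interior of $\hat M$, and take $\mu_i\in M(a_i,b_i)$. By (13), every subsequence of $(\mu_i)$ has a further subsequence which converges to some $\mu\in\hat M$. The vector $\Delta:=\mu^\circ-\mu$ satisfies
$$D_v^\top\Delta=0,\qquad D_u^\top\Delta=0,\qquad\hat s^\top\Delta=0,$$
and hence $s_i^\top\Delta=0$. If a component of $\mu^\circ$ vanishes, so does the corresponding component of $\mu$. Therefore, $\mu_i+\Delta\ge0$ for large $i$ in the subsequence. We conclude that $\mu_i+\Delta\in M(a_i,b_i)$, and these vectors converge to $\mu^\circ$.

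Consequently, $\operatorname{dist}(\mu^\circ,M(a_i,b_i))\to0$. By density, the same is true for every point of $\hat M$. The pointwise projections of $\hat\lambda(t)$ onto $M(a_i(t),b_i(t))$ define elements of $\Lambda(u_i)$. By (13) and dominated convergence, they converge to $\hat\lambda$ in $L^2$.

$4\Rightarrow1$. Suppose that $\lambda^+,\lambda^-\in\Lambda(\hat u)$ satisfy $D_u^\top\lambda^+\ne D_u^\top\lambda^-$. We construct an objective for which $\hat u$ is spurious.

*Step 1: The objective.* There are a unit vector $h\in\mathbb R^k$, numbers $t_0,\gamma,L>0$, and a set $E\subseteq(t_0,T)$ of positive measure on which
$$h^\top D_u^\top(\lambda^+-\lambda^-)\ge4\gamma,\qquad\operatorname{diam}D_u^\top\hat M(t)\le L.\tag{16}$$
Put $\rho:=\gamma/L$. Let $Sw$ be the solution of $\dot\xi=C_x\xi+C_uw$, $\xi(0)=0$. The operator $S$ is compact from $L^2$ to the continuous functions. Since $C_u\ne0$, there is $w^0$, vanishing on $(t_0,T)$, such that $Sw^0$ has no zero in $[t_0,T]$. We choose

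- $\psi\in C_c^\infty(\mathbb R^n)$ with $0\le\psi\le1$, equal to $1$ near $(Sw^0)([t_0,T])$, and supported in $\{\alpha\le|\xi|\le\beta\}$ for some $\alpha>0$;
- $\Phi\in C^\infty(\mathbb R^k)$ with $-1\le\Phi\le3$, $\Phi(0)=-1$, and $\Phi(w)=3$ for $|w|\ge\rho$;
- numbers $\varepsilon_j>0$ with $\beta\varepsilon_{j+1}<\alpha\varepsilon_j$ and $\varepsilon_{j+1}/\varepsilon_j\to0$;
- a number $\kappa$ with $\kappa|E|>\|w^0\|^2+|E|$.

Let $\varrho_j$ be the Rademacher functions on $(0,T)$. With $w:=u-\hat u(t)$ and $\xi:=x-\hat x(t)$, define $F_0:=0$ and
$$F_1:=|w|^2+\kappa\,1_E(t)\sum_{j\ge1}\varepsilon_j^2\,\psi\Big(\frac\xi{\varepsilon_j}\Big)\,\Phi\Big(\frac w{\varepsilon_j}-\varrho_j(t)h\Big).$$
At any point, at most one of the factors $\psi(\xi/\varepsilon_j)$ is nonzero. The $j$th summand is $O(\varepsilon_j^2)$ and its gradient is $O(\varepsilon_j)$, uniformly. Hence, the objective is admissible, and $J(\hat u)=0$.

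*Step 2: The control $\hat u$ is not a local minimizer of $J$.* Put $w_j:=\varepsilon_j(w^0+1_E\varrho_jh)$. Since $1_E\varrho_j\rightharpoonup0$, we have $Sw_j/\varepsilon_j\to Sw^0$ uniformly. For large $j$, this gives
$$J(\hat u+w_j)=\varepsilon_j^2\big(\|w^0\|^2+|E|-\kappa|E|\big)<0.$$

*Step 3: A negative objective value forces oscillation.* Suppose that $(\hat u,\hat\lambda)$ is not a local minimizer of (15) for some $\hat\lambda\in\Lambda(\hat u)$. Then there are $w_i\to0$ and $\lambda_i\in\Lambda(\hat u+w_i)$ with $\lambda_i\to\hat\lambda$ and $J(\hat u+w_i)<0$.

Let $j=j(i)$ be the smallest index for which $\psi(Sw_i/\varepsilon_j)$ does not vanish identically. It exists because the objective value is negative. We have $\alpha\varepsilon_j\le\|S\|\|w_i\|$. Thus $j(i)\to\infty$, and $\tilde w_i:=w_i/\varepsilon_j$ satisfies $\|\tilde w_i\|\ge\alpha/\|S\|$. Put
$$\omega_i:=1_E\,\psi(S\tilde w_i),\qquad\Gamma_i:=\{t\in E\mid|\tilde w_i(t)-\varrho_j(t)h|<\rho\}.$$
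Dividing $J(\hat u+w_i)<0$ by $\varepsilon_j^2$ yields
$$\|\tilde w_i\|^2<\kappa\int_0^T\omega_i\,(4\cdot1_{\Gamma_i}-3)\,\mathrm dt+\kappa|E|\,\frac{\varepsilon_{j+1}^2}{\varepsilon_j^2}.$$
Hence, $(\tilde w_i)$ is bounded in $L^2$. Along a subsequence, $\omega_i$ converges uniformly to some $\omega\ge0$. Using the lower bound for $\|\tilde w_i\|$, we obtain
$$\int_E\omega\,\mathrm dt>0,\qquad\liminf_i\int_{\Gamma_i}\omega\,\mathrm dt\ge\frac34\int_E\omega\,\mathrm dt.\tag{17}$$

*Step 4: Convergent multipliers exclude this oscillation.* We divide (14) by $\varepsilon_j$ and use $\|w_i\|^2/\varepsilon_j=\varepsilon_j\|\tilde w_i\|^2\to0$. This provides numbers $\eta_i\to0$ with
$$(\lambda_i-\lambda^\pm)^\top D_u\tilde w_i\ge-\eta_i\quad\text{almost everywhere.}$$
The sets $N_i:=\{t\mid(1+\rho)|D_u^\top(\lambda_i(t)-\hat\lambda(t))|>\gamma/2\}$ satisfy $|N_i|\to0$. For $t\in\Gamma_i\setminus N_i$, let $\mu:=\lambda^+(t)$ if $\varrho_j(t)=1$, and $\mu:=\lambda^-(t)$ otherwise. By (16) and $|\tilde w_i(t)|\le1+\rho$, we have at almost every such time
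$$\varrho_j\,h^\top D_u^\top(\hat\lambda-\mu)\ge(\hat\lambda-\mu)^\top D_u\tilde w_i-L\rho\ge-\eta_i-\tfrac32\gamma.$$
The function $\zeta:=h^\top D_u^\top\big(\hat\lambda-\tfrac12(\lambda^++\lambda^-)\big)$ does not depend on $i$. By (16), it satisfies $\varrho_j\zeta\ge\gamma/2-\eta_i>0$ on $\Gamma_i\setminus N_i$ for large $i$. Therefore,
$$\int_{\Gamma_i}\omega\,\mathrm dt\le|N_i|+\frac12\int_E\omega\,\big(1+\varrho_{j(i)}\operatorname{sgn}\zeta\big)\,\mathrm dt\longrightarrow\frac12\int_E\omega\,\mathrm dt.$$
This contradicts (17). Hence, $(\hat u,\hat\lambda)$ is a local minimizer of (15) for every $\hat\lambda\in\Lambda(\hat u)$. In view of Step 2, statement 4 fails. □

In finite dimensions, the analogue of statement 4 is always true, while that of statement 3 can fail [5]. Theorem 5.1 shows that this distinction disappears in continuous time. Its first condition leads to the following rank tests.

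**Corollary 5.1** *Let the standing assumptions of this section hold.*

1. *If $D_u$ has full row rank, then a control $\hat u$ is spurious for some admissible objective if and only if $\Lambda(\hat u)$ is not a singleton.*
2. *Problem (10) has no spurious points for any $\delta\in L^2$ and any admissible objective if and only if the range of $D_u$ is contained in the range of $D_v$.*

*Proof* In the first case, $D_u^\top$ is injective, and Theorem 5.1 applies.

The range condition is equivalent to $\ker D_v^\top\subseteq\ker D_u^\top$. By (12), two elements of $\Lambda(\hat u)$ differ pointwise by a vector in $\ker D_v^\top$. Hence, the condition is sufficient.

Conversely, let $\Delta\in\ker D_v^\top\setminus\ker D_u^\top$, and choose $\lambda^0\in\mathbb R^r$ with $\lambda^0\ge0$ and $\lambda^0+\Delta\ge0$. For $\hat u:=0$, let $(\hat y,\hat v)$ minimize the objective of (11) plus $\int_0^T(\lambda^0)^\top D_vv\,\mathrm dt$, subject only to the state equation and its initial condition. For $\delta:=D_v\hat v$, both $\lambda^0$ and $\lambda^0+\Delta$ satisfy (12). Thus, statement 1 of Theorem 5.1 is violated. □

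The rank condition in [10, Theorem 5.1] is equivalent to $R_v$ being invertible and $D_u$ having full row rank. Under this condition and our standing assumptions, Corollary 5.1 shows that the full row rank of $D_v$ imposed in [10] is necessary and sufficient for excluding spurious points for all $\delta$ and all admissible objectives.

**Example 5.1** Let $\dot x=u$ with $u(t)\in\mathbb R^2$ and $\dot y=v$, and let the follower minimize $\frac12\int_0^Tv^2\,\mathrm dt$ subject to $v\le u_1-1$ and $v\le u_2-1$. At $\hat u=0$, we have $\hat v=-1$, and the multipliers are the nonnegative pairs with $\lambda_1+\lambda_2=1$. Since $D_u=-I$, the control $\hat u$ is spurious for a suitable admissible objective. By Theorem 3.1, no discretization with piecewise constant controls on a fixed finite mesh has a spurious point.

## References

1. Albiac, F., Kalton, N.J.: Topics in Banach Space Theory. Springer, New York (2006)
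2. Benko, M., Mehlitz, P.: On implicit variables in optimization theory. J. Nonsmooth Anal. Optim. 2 (2021), arXiv:2008.08677
3. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
4. Cioranescu, D., Murat, F.: A strange term coming from nowhere. In: Topics in the Mathematical Modelling of Composite Materials, pp. 45–93. Birkhäuser, Boston (1997)
5. Dempe, S., Dutta, J.: Is bilevel programming a special case of a mathematical program with complementarity constraints? Math. Program. 131, 37–48 (2012)
6. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer, New York (2014)
7. Harder, F., Wachsmuth, G.: The limiting normal cone of a complementarity set in Sobolev spaces. Optimization 67, 1579–1603 (2018)
8. McCarthy, C.A.: $c_p$. Israel J. Math. 5, 249–271 (1967)
9. Mehlitz, P.: Contributions to complementarity and bilevel programming in Banach spaces. PhD thesis, TU Bergakademie Freiberg (2017)
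10. Mehlitz, P., Wachsmuth, G.: Weak and strong stationarity in generalized bilevel programming and bilevel optimal control. Optimization 65, 907–935 (2016)
11. Mehlitz, P., Wachsmuth, G.: The limiting normal cone to pointwise defined sets in Lebesgue spaces. Set-Valued Var. Anal. 26, 449–467 (2018)
12. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
13. Zowe, J., Kurcyusz, S.: Regularity and stability for the mathematical programming problem in Banach spaces. Appl. Math. Optim. 5, 49–62 (1979)
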